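\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\flow}{\mathcal F^T_{\theta_t}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Neural Flow Operators Represent Every Continuous Operator of Linear Growth: Exactness without Compactness and Separation from Finite Depth}
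\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform approximation theorems for neural operators are usually confined to compact sets of inputs, which have empty interior in infinite dimensions. We show that, for the neural flow operators of Chen, He, and Tai, both the compactness assumption and the error can be removed. Take the latent space $L^2(0,1;H^s(\Omega))$, $0<s\le1$, and a ReLU or Leaky ReLU activation. A map from a separable Hilbert space to a Hilbert space then coincides, on the whole space, with a well-posed neural flow operator with composition structure if and only if it is continuous and grows at most linearly. One channel and two time intervals with constant parameters suffice, and the bounds on the parameters depend on the target only through its growth constant. Continuous depth is essential. Some bounded continuous functional is exactly a neural flow operator, yet on the unit ball no finite-depth neural operator approximates it better than zero does. For bounded uniformly continuous operators on bounded sets, we prove exact representation by four hidden layers and by flows with separation structure.
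\end{abstract}

\section{Introduction}
Two classical theorems describe what can be built from linear operations and functions of one variable. The universal approximation theorem says that neural networks with a fixed nonpolynomial activation are dense in the continuous functions on a compact subset of $\R^d$ \cite{cybenko,leshno}. Kolmogorov's superposition theorem gives an exact formula, at the price of univariate functions that depend on the target \cite{kolmogorov,kahane}. Exact formulas of Kolmogorov's kind exist on a compact metric space only if it has finite dimension \cite{sternfeld}.

For operators between infinite-dimensional spaces, universal approximation is known for DeepONet \cite{chenchen,deeponet}, for Fourier and integral neural operators \cite{klm,kovachki,lls}, and for abstract networks whose neurons take values in a function space \cite{mgno,benth}. Later refinements give one sequence of networks for all compact sets \cite{hsz} and include derivatives \cite{defeo}. The uniform estimates in these works hold on compact sets, which allow a reduction to finitely many coordinates. The global theory of \cite{cst} uses weights with compact sublevel sets, so on a Hilbert ball it concerns targets that are continuous for the weak topology. The restriction is a real one: a model with a finite-rank linear encoder cannot approximate even the identity on an infinite-dimensional ball; see \cite[Section 6.1]{swz}. It excludes natural problems, such as the propagation of all waves of bounded energy with the error measured in the energy norm.

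Continuous-depth models replace a stack of layers by a differential equation \cite{e2017}. In finite dimensions much is known about their universality \cite{lilinshen,ruiz,duancai,separation} and about the maps that they reach with a bounded budget \cite{emw,cheng}. Chen, He, and Tai \cite{cht} formulated neural flows between abstract Hilbert spaces, with bounded linear operators as weights and with either a composition or a separation structure. They proved that these flows approximate every continuous operator on every compact set, and they obtained finite-depth models by time discretization. Their construction uses latent states that are constant in space and a number of channels that depends on the accuracy. It leaves open which operators the flows produce when the whole latent space is used, and whether continuous depth gives anything that finite depth does not.

In this work, we answer both questions for the latent space $\Z=L^2(0,1;H^s(\Omega))$, a space familiar from parabolic equations. Our main result, Theorem~\ref{thm:main}, identifies the model class:
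\begin{equation*}
\left\{\begin{array}{c}\text{well-posed neural flow operators }\X\to\Y\\ \text{with composition structure}\end{array}\right\}
=
\left\{\begin{array}{c}\text{continuous maps }\X\to\Y\\ \text{of at most linear growth}\end{array}\right\}.
\end{equation*}
The maps agree at every point of the separable Hilbert space $\X$. The activation is a fixed ReLU or Leaky ReLU, and the bounds on the parameters involve neither the dimension nor a modulus of continuity. To our knowledge, no earlier theorem gives even uniform approximation of all bounded continuous functionals on an infinite-dimensional ball by neural models with bounded linear weights. With the latent spaces $L^2(\Omega)$ and $H^s(\Omega)$, that weaker statement is false (Proposition~\ref{prop:standard}).

The result cannot be obtained from finite networks by a uniform limit. Theorem~\ref{thm:gap} gives a neural flow operator with values in $[-1,1]$ whose distance on the unit ball from every finite-depth neural operator is at least $1$. The gap closes under uniform continuity. By Theorem~\ref{thm:four}, every bounded uniformly continuous operator on a bounded set is exactly a network with four hidden layers.

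The proofs adapt several classical ideas. A rectifier transfers a small signal to an oscillating carrier, as in a chopper amplifier. In a Sobolev norm this produces arbitrary gain with bounded weights. Superposing all gains yields a vector field that behaves like $\dot y=\sqrt y$ and brings any nonzero signal to unit size in unit time. Non-Lipschitz dynamics of this type were proposed for neural networks by Zak \cite{zak}. Such equations usually lose uniqueness, and the main task is to keep it for every latent initial state. The error is then removed by a geometric series, as in the usual proofs of Kolmogorov's theorem \cite{kahane}. The lower bound for finite depth is a diagonal argument. It is related to Christensen's theorem that the continuous functions on a Polish space form an analytic family only if the space is $\sigma$-compact \cite{christensen}.

Section~\ref{sec:setting} recalls the models, and Section~\ref{sec:layer} describes what one layer can compute. Section~\ref{sec:main} proves well-posedness and the main theorem. Section~\ref{sec:gap} separates continuous from finite depth, and Section~\ref{sec:four} treats uniformly continuous operators. Section~\ref{sec:conclusions} discusses limitations and open questions.

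\section{Neural flow operators on a mixed latent space}\label{sec:setting}
We use the framework of \cite{cht} with one particular latent space. Throughout, $\X$ and $\Y$ are real Hilbert spaces and $\X$ is separable. A continuous map on a subset of $\X$ has separable range, so we may assume that $\Y$ is separable too.

\subsection{The latent space and the activation}
Fix a bounded Lipschitz domain $\Omega\subset\R^d$, a number $0<s\le1$, and a slope $a\ne1$. The letter $C$ denotes constants that depend only on $\Omega$, $s$, and $a$. We use the norm $\|u\|_{H^s}^2=\|u\|_{L^2}^2+[u]_{s,\Omega}^2$, where
\begin{equation*}
[u]_{1,\Omega}=\|\nabla u\|_{L^2(\Omega)},\qquad
[u]_{s,\Omega}^2=\int_\Omega\int_\Omega\frac{|u(\xi)-u(\zeta)|^2}{|\xi-\zeta|^{d+2s}}\,d\xi\,d\zeta\quad(s<1).
\end{equation*}
With $I=(0,1)$, set
\begin{equation*}
\Z=L^2(I;H^s(\Omega)),\qquad
\sigma(t)=\sigma_a(t)=\begin{cases}t,&t\ge0,\\ at,&t<0.\end{cases}
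\end{equation*}
Thus $\Z$ is a separable Hilbert space of functions $z(\omega,\xi)$ on $I\times\Omega$ that contains the constants. The activation acts pointwise.

We have $\|\sigma(z)\|\le\max\{1,|a|\}\|z\|$, and $\sigma:\Z\to\Z$ is continuous. Continuity on $H^s(\Omega)$ is classical; see \cite{marcus} for $s=1$. For $s<1$ it follows from dominated convergence along subsequences, since the difference quotients of $\sigma(u)$ are bounded by a multiple of those of $u$. Dominated convergence in $\omega$ then gives continuity on $\Z$.

Split $I$ into finitely or countably many intervals $I_j=(t_j,t_j+|I_j|)$. The map
\begin{equation}\label{eq:split}
z\longmapsto\bigl(|I_j|^{1/2}z(t_j+|I_j|\,\cdot\,,\cdot)\bigr)_j
\end{equation}
is unitary from $\Z$ onto $\Z^D$ or $\ell^2(\Z)$. It commutes with $\sigma$, which is positively homogeneous. Hence every model with finitely or countably many channels is also a model with one channel and the same parameter norms.

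\subsection{Continuous-depth and finite-depth models}
\begin{definition}
Let $\cW_t\in\mathcal L(\Z^D,\Z^D)$, $b_t\in\Z^D$, and $\alpha_t\in\R$ be piecewise constant on $(0,T]$, with finitely many pieces. The neural flows with \emph{composition structure} and with \emph{separation structure} are, respectively,
\begin{equation}\label{eq:flows}
\dot z=\sigma(\cW_tz+b_t)\qquad\text{and}\qquad \dot z=\cW_tz+b_t+\alpha_t\sigma(z).
\end{equation}
A flow is \emph{well posed} if, for every $z(0)\in\Z^D$, its integral equation has exactly one solution in $C([0,T];\Z^D)$, and this solution depends continuously on $z(0)$. We then write $\flow(z(0))=z(T)$, where $\theta_t$ denotes the parameters. A \emph{neural flow operator} is a map $\cR\circ\flow\circ\cP$ with a well-posed flow, $\cP\in\mathcal L(\X,\Z^D)$, and $\cR\in\mathcal L(\Z^D,\Y)$.
\end{definition}

Since $\sigma$ is not Lipschitz on $\Z$, well-posedness is not automatic. We prove it for every flow that we construct.

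A \emph{finite-depth neural operator} with $L$ hidden layers is a map $x\mapsto\cR z^L$, where $z^0=\cP x$ and, for $\ell=1,\dots,L$,
\begin{equation}\label{eq:nets}
z^\ell=\sigma(\cW^\ell z^{\ell-1}+b^\ell)\quad\text{(plain)}
\qquad\text{or}\qquad
z^\ell=z^{\ell-1}+\sigma(\cW^\ell z^{\ell-1}+b^\ell)\quad\text{(residual)}.
\end{equation}
All linear maps are bounded. The residual form includes the explicit Euler discretizations of the composition structure.

\section{What one layer can compute}\label{sec:layer}
This section collects the maps that will serve as vector fields and as hidden layers. Only Proposition~\ref{prop:amp} uses the assumption $s>0$.

\subsection{Elementary layers}
For a bounded affine map $Sh=Wh+b$, write $\|S\|=(\|W\|^2+\|b\|^2)^{1/2}$. A map $V:H\to H'$ between Hilbert spaces is a \emph{layer of cost at most $M$} if
\begin{equation*}
V(h)=R\,\sigma(Sh),\qquad S:H\to\Z\text{ bounded affine},\quad R\in\mathcal L(\Z,H'),\quad\|R\|\|S\|\le M.
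\end{equation*}
Layers are continuous. They remain layers after composition with bounded linear maps on either side. A composition of $L$ layers from $\X$ to $\Y$ is a plain neural operator with $L$ hidden layers, where $\cP$ may be any linear isometry of $\X$ into $\Z$.

\begin{lemma}\label{lem:calculus}
\textup{(a)} If $V_j:H\to H'$ are layers of cost at most $M_j$ and $\sum_jM_j<\infty$, then $\sum_jV_j$ is a layer of cost at most $\sum_jM_j$.

\textup{(b)} Let $S$ be a bounded affine map into $\R$, $\ell^2$, $L^2(I)$, or $\ell^2(\Z)$, and let $R$ be a bounded linear map on that space. Then $h\mapsto R|Sh|$, with the pointwise absolute value, is a layer of cost at most $C\|R\|\|S\|$.
\end{lemma}
\begin{proof}
For (a), use homogeneity to arrange $\|R_j\|,\|S_j\|\le M_j^{1/2}$. Put $Sh=(S_jh)_j$ and $R(z_j)_j=\sum_jR_jz_j$, and apply \eqref{eq:split}. For (b), each listed space embeds in $\Z$ by a linear isometry that commutes with the absolute value. Now use (a) and the identity $\sigma(t)+\sigma(-t)=(1-a)|t|$.
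\end{proof}

In particular, constants are layers, and so is the ramp
\begin{equation*}
\tau(t)=\min\{\max\{t,0\},1\}=\tfrac12(|t|-|t-1|+1).
\end{equation*}

Regard $I$ as a probability space carrying independent standard Gaussian variables $\gamma_k$. For a separable Hilbert space $H$ with orthonormal basis $(e_k)$, let
\begin{equation*}
J:H\to L^2(I),\qquad Jy=\sum_k\langle y,e_k\rangle\gamma_k.
\end{equation*}
This is an isometry, $Jy$ is Gaussian with variance $\|y\|^2$, and orthogonal vectors have independent images. Since $\|y\|=\sqrt{\pi/2}\int_I|Jy|$, the map $h\mapsto\|Sh\|$ is a layer of cost at most $C\|S\|$ for every bounded affine $S$ into $H$.

\subsection{Arbitrary gain at bounded cost}
Define
\begin{equation*}
\kappa(y,c)=\tfrac12\bigl(|y+c|-|y-c|\bigr)=\sgn(c)\sgn(y)\min\{|y|,|c|\}.
\end{equation*}
For $c\ge0$, this clips the \emph{signal} $y$ at the level of the \emph{carrier} $c$. The next result says that only the carrier contributes to the cost.

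\begin{proposition}\label{prop:amp}
Let $c=(c_i)_i:H\to\ell^2$ and $S_i:H\to L^2(I)$ be bounded affine maps. Then
\begin{equation*}
h\longmapsto\bigl(\kappa(S_ih,c_i(h))\bigr)_i\in\ell^2(L^2(I))
\end{equation*}
is a layer of cost at most $C\|c\|$, whatever the norms $\|S_i\|$ are.
\end{proposition}

The proof uses the following lemma, which is proved in Appendix~\ref{app:cell}.

\begin{lemma}\label{lem:cell}
For every $\eta>0$ there are $p,q\in H^s(\Omega)$ and $\lambda\in H^s(\Omega)^*$ such that $\|p\|\le\eta$, $\|q\|\le C$, $\|\lambda\|\le C$, and
\begin{equation*}
\lambda(|yp+cq|)=\kappa(y,c)\qquad\text{for all }y,c\in\R.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
We may assume $c\ne0$. Choose $\eta_i>0$ with $\sum_i\eta_i^2\|S_i\|^2\le\|c\|^2$, and take the corresponding $p_i,q_i,\lambda_i$. The formula
\begin{equation*}
(Sh)_i(\omega,\xi)=(S_ih)(\omega)\,p_i(\xi)+c_i(h)\,q_i(\xi)
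\end{equation*}
defines an affine map $S:H\to\ell^2(\Z)$ with $\|S\|\le C\|c\|$. Let $R$ apply $\lambda_i$ to the $i$th component in the variable $\xi$. Then $\|R\|\le C$, and $R|Sh|$ is the required map.
\end{proof}

\subsection{Two radial maps}
For $y$ in a separable Hilbert space $H$ and $c\in\R$, put
\begin{equation}\label{eq:KA}
K(y,c)=J^*\kappa(Jy,c),\qquad A(y,c)=\sum_{n\ge1}2^{-n}K(4^ny,c).
\end{equation}
Both maps are positively homogeneous of degree one in $(y,c)$, bounded in norm by $|c|$, and $1$-Lipschitz in $c$. The map $K$ is also $1$-Lipschitz in $y$. By Proposition~\ref{prop:amp} and Lemma~\ref{lem:calculus}(a),
\begin{equation}\label{eq:cost}
h\mapsto K(Sh,c(h))\ \text{ and }\ h\mapsto A(Sh,c(h))\ \text{ are layers of cost at most }C\|c\|
\end{equation}
for all bounded affine maps $S$ into $H$ and $c$ into $\R$.

\begin{lemma}\label{lem:radial}
There is a concave nondecreasing function $\beta:[0,\infty)\to[0,1]$, with $\frac15\min\{\sqrt t,1\}\le\beta(t)\le4\sqrt t$, such that
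\begin{equation}\label{eq:radial}
A(y,c)=c\,\beta\Bigl(\frac{\|y\|}{|c|}\Bigr)\frac{y}{\|y\|}\qquad(y\ne0,\ c\ne0).
\end{equation}
Also $A(0,c)=A(y,0)=0$, and for $y\ne0$ and all $\tilde y$ and $c$,
\begin{equation}\label{eq:lip}
\|A(y,c)-A(\tilde y,c)\|\le8\Bigl(\frac{|c|}{\|y\|}\Bigr)^{1/2}\|y-\tilde y\|.
\end{equation}
\end{lemma}
\begin{proof}
If $y'\perp y$, then $Jy'$ is centered and independent of $Jy$, so $K(y,c)\perp y'$. Computing the component along $y$ gives \eqref{eq:radial} with
\begin{equation*}
\beta(t)=\sum_{n\ge1}2^{-n}\,\E\bigl[|\gamma|\min\{4^nt|\gamma|,1\}\bigr],
\end{equation*}
where $\gamma$ is a standard Gaussian variable. This function is concave, nondecreasing, and at most $1$. The upper bound follows from $\sum_n\min\{2^nu,2^{-n}\}\le4\sqrt u$ and $\E|\gamma|^{3/2}\le1$. For $0<t\le1$, choose $n\ge1$ with $4^{-n}\le t\le4^{1-n}$. The $n$th term is at least $\frac12\sqrt t\,\E[|\gamma|1_{|\gamma|\ge1}]\ge\sqrt t/5$.

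By \eqref{eq:radial}, it suffices to prove \eqref{eq:lip} for $c=1$. Then $A(y,1)=m(\|y\|)y$, where $m(t)=\beta(t)/t$ is nonincreasing. Suppose that $t=\|y\|\ge\tilde t=\|\tilde y\|$. We have
\begin{equation*}
\|A(\tilde y,1)-m(t)\tilde y\|=\beta(\tilde t)-m(t)\tilde t\le m(t)(t-\tilde t),
\end{equation*}
and hence $\|A(y,1)-A(\tilde y,1)\|\le2m(t)\|y-\tilde y\|$. If $t<\tilde t$, exchange the two vectors and use $m(\tilde t)\le m(t)$. Finally, $m(t)\le4t^{-1/2}$.
\end{proof}

Taking for $y$ the longer of the two vectors in \eqref{eq:lip} shows that $A(\cdot,c)$ is H\"older continuous on $H$ with exponent $1/2$.

\section{Well-posedness and exact representation properties of neural flow models}\label{sec:main}
For $c>0$, the equation $\dot y=A(y,c)$ has solutions that leave the origin in every direction. We first show that any nonzero constant force restores uniqueness and selects one of these directions. We then encode the target operator in the direction of such a force.

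\subsection{Well-posedness of the forced radial flow}
For $\varepsilon\ge0$, define $\rho_\varepsilon>0$ by
\begin{equation*}
\int_0^{\rho_\varepsilon}\frac{dt}{\varepsilon+\beta(t)}=1.
\end{equation*}
The case $\varepsilon=0$ is allowed because $1/\beta$ is integrable at $0$. Thus $\rho_0>0$ is an absolute constant, and $\rho_\varepsilon$ decreases to $\rho_0$ as $\varepsilon\downarrow0$.

\begin{proposition}\label{prop:ode}
Let $f\in H\setminus\{0\}$, $c\in\R$, and $y^0\in H$. The problem
\begin{equation}\label{eq:ode}
\dot y=f+A(y,c),\qquad y(0)=y^0,
\end{equation}
has exactly one solution on $[-1,1]$, and this solution depends continuously on $(y^0,f,c)$. There is a finite $\Lambda=\Lambda(y^0,f,c)$ such that every Lipschitz curve $\tilde y$ satisfies
\begin{equation}\label{eq:stab}
\|\tilde y(t)-y(t)\|\le\Lambda\Bigl(\|\tilde y(0)-y^0\|+\Bigl|\int_0^t\|\dot{\tilde y}-f-A(\tilde y,c)\|\Bigr|\Bigr),\qquad|t|\le1.
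\end{equation}
If $y^0=0$ and $c>0$, then
\begin{equation}\label{eq:normalize}
y(1)=c\,\rho_{\|f\|/c}\,\frac{f}{\|f\|}.
\end{equation}
\end{proposition}
\begin{proof}
The vector field is bounded and continuous, and it maps the span of $y^0$ and $f$ into itself. Peano's theorem in this finite-dimensional space gives a $C^1$ solution $y$ on $[-1,1]$.

If $y(t_0)=0$, then $\dot y(t_0)=f$, so $\|y(t)\|\ge\frac12\|f\||t-t_0|$ near $t_0$. Therefore $y$ has finitely many zeros, and $\mu(t)=8(|c|/\|y(t)\|)^{1/2}$ is integrable. By \eqref{eq:lip},
\begin{equation*}
\|A(\tilde y(t),c)-A(y(t),c)\|\le\mu(t)\|\tilde y(t)-y(t)\|\qquad\text{for almost every }t.
\end{equation*}
Gronwall's inequality gives \eqref{eq:stab} with $\Lambda=\exp\int_{-1}^1\mu$. If $\tilde y$ solves the equation with parameters $(\tilde f,\tilde c)$, the integrand in \eqref{eq:stab} is at most $\|\tilde f-f\|+|\tilde c-c|$. This proves uniqueness and continuous dependence.

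For $y^0=0$ and $c>0$, the curve $c\rho(t)f/\|f\|$ solves \eqref{eq:ode} when $\dot\rho=\|f\|/c+\beta(\rho)$ and $\rho(0)=0$. Separation of variables gives \eqref{eq:normalize}.
\end{proof}

\subsection{Exact representation on the whole input space}
For $x\in\X$ and $\cO:\X\to\Y$, write
\begin{equation*}
\nu(x)=\|(x,1)\|=(1+\|x\|^2)^{1/2},\qquad\|\cO\|_*=\sup_{x\in\X}\frac{\|\cO(x)\|}{\nu(x)}.
\end{equation*}

\begin{theorem}\label{thm:main}
Let $\X$ be a separable Hilbert space and $\Y$ a Hilbert space. Let $\Z=L^2(I;H^s(\Omega))$ with $0<s\le1$, and let $a\ne1$. For a map $\cO:\X\to\Y$, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\cO$ is continuous and $\|\cO\|_*<\infty$.
\item[\textup{(ii)}] There are bounded linear maps $\cP,\cR$ and a well-posed neural flow on $\Z^D$, with composition structure and activation $\sigma_a$, such that
\begin{equation*}
\cO(x)=\cR\circ\flow\circ\cP(x)\qquad\text{for every }x\in\X.
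\end{equation*}
\end{enumerate}
In \textup{(ii)} one may take $D=1$, $T=2$, and parameters that are constant on $(0,1]$ and on $(1,2]$, in such a way that $\flow$ is a homeomorphism of $\Z$ and
\begin{equation*}
\|\cP\|\le1,\qquad\|\cW_t\|\le C,\qquad\|b_t\|\le1,\qquad\|\cR\|\le C\|\cO\|_*.
\end{equation*}
\end{theorem}

The next lemma constructs the force. It has an auxiliary argument $r$, which the flow will set equal to $\nu(x)$. An arbitrary latent initial state can produce any pair $(x,r)$, so the force must be nonzero also when $r\ne\nu(x)$. Let $H=\Y\oplus\R$, let $\Pi:H\to\Y$ be the orthogonal projection, and let $e=(0,1)\in H$.

\begin{lemma}\label{lem:force}
Let $G:\X\to\Y$ be continuous with $\|G\|_*\le1$. There is a nowhere vanishing layer $f:\X\oplus\R\to H$ of cost at most $C$ such that the solution $y(t;x)$ of
\begin{equation*}
\dot y=f(x,\nu(x))+A(y,\nu(x)),\qquad y(0)=0,
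\end{equation*}
satisfies $\bigl\|G-\frac2{\rho_0}\Pi y(1;\cdot)\bigr\|_*\le\frac14$.
\end{lemma}
\begin{proof}
Put $\eta=1/24$, and choose $0<\varepsilon\le1$ with $\rho_\varepsilon\le(1+\eta)\rho_0$. The unit vector
\begin{equation*}
u(x)=\Bigl(\frac{G(x)}{2\nu(x)},\ \Bigl(1-\frac{\|G(x)\|^2}{4\nu(x)^2}\Bigr)^{1/2}\Bigr)\in H
\end{equation*}
depends continuously on $x$, and $\langle u(x),e\rangle>0$.

The map $x\mapsto\hat x=(x,1)/\nu(x)$ is a homeomorphism of $\X$ onto an open hemisphere of $\X\oplus\R$. Spherical caps form a neighborhood basis at each point of the sphere. By continuity of $u$ and the Lindel\"of property, there are $x_i\in\X$ and $\delta_i\in(0,1)$, $i\ge1$, such that the sets
\begin{equation*}
U_i=\{x:\langle\hat x,\hat x_i\rangle>1-\delta_i\}
\end{equation*}
cover $\X$ and $\|u-u(x_i)\|\le\eta$ on $U_i$. The affine functional
\begin{equation*}
l_i(x,r)=\langle(x,1),\hat x_i\rangle-(1-\delta_i)r
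\end{equation*}
has norm at most $2$, and $l_i(x,\nu(x))>0$ exactly when $x\in U_i$. Define
\begin{align*}
g(x,r)&=\sqrt2\,\|(x,1,r)\|-\|(x,1)\|-|r|+\tau(-r),\\
f(x,r)&=g(x,r)\,e+\varepsilon\sum_{i\ge1}2^{-i}\,\tau(l_i(x,r))\,u(x_i).
\end{align*}
By Section~\ref{sec:layer}, $f$ is a layer of cost at most $C$.

We have $\sqrt{2\nu^2+2r^2}\ge\nu+|r|$, with equality exactly when $|r|=\nu$. Hence $g\ge0$, and $g(x,r)=0$ exactly when $r=\nu(x)$. In that case some $l_i(x,r)$ is positive. Thus $\langle f(x,r),e\rangle>0$ for all $(x,r)$.

Fix $x$ and write $f=f(x,\nu(x))$. Then $0<\|f\|\le\varepsilon$, and $f$ is a positive multiple of a convex combination of vectors within distance $\eta$ of $u(x)$. It follows that $\bigl\|f/\|f\|-u(x)\bigr\|\le2\eta$. Since $\nu(x)\ge1$, we also have $\rho_0\le\rho_{\|f\|/\nu(x)}\le(1+\eta)\rho_0$. By \eqref{eq:normalize},
\begin{equation*}
\Bigl\|\frac{y(1;x)}{\rho_0\nu(x)}-u(x)\Bigr\|\le3\eta.
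\end{equation*}
Applying $2\Pi$ gives the claim, because $6\eta=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (ii). Well-posedness gives continuity. The estimate $\|\dot z\|\le C(\|\cW_t\|\|z\|+\|b_t\|)$ and Gronwall's inequality give linear growth.

Assume (i). By scaling $\cR$, we may suppose that $\|\cO\|_*\le1$.

\emph{Step 1: removing the error.} Put $G_0=\cO$. Given $G_j$, let $f_j$ and $y_j$ be supplied by Lemma~\ref{lem:force}, and set
\begin{equation*}
G_{j+1}=4\Bigl(G_j-\frac2{\rho_0}\Pi y_j(1;\cdot)\Bigr).
\end{equation*}
Then $\|G_{j+1}\|_*\le1$, and $G_{j+1}$ is continuous by Proposition~\ref{prop:ode}. The remainder after $m$ steps is $4^{-m}G_m$, so
\begin{equation}\label{eq:series}
\cO(x)=\frac2{\rho_0}\sum_{j\ge0}4^{-j}\,\Pi y_j(1;x)\qquad(x\in\X).
\end{equation}

\emph{Step 2: running all corrections at once.} On $E=\X\oplus\R\oplus\ell^2(H)$, with elements $h=(x,r,w)$, define
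\begin{equation*}
V_1(h)=(0,\nu(x),0),\qquad
V_2(h)=\Bigl(0,\,0,\,\bigl(2^{-j}f_j(x,r)+A(w_j,2^{-j}r)\bigr)_{j\ge0}\Bigr).
\end{equation*}
By Lemma~\ref{lem:force} and \eqref{eq:cost}, the $j$th component of $V_2$ is a layer of cost at most $C2^{-j}$. Hence both $V_1$ and $V_2$ are layers of cost at most $C$. Consider
\begin{equation}\label{eq:reduced}
\dot h=V_k(h)\quad\text{for }t\in(k-1,k],\qquad k=1,2.
\end{equation}

The first stage adds $\nu(x)$ to $r$. During the second stage, $x$ and $r$ are constant, and each $w_j$ solves \eqref{eq:ode} with the nonzero force $2^{-j}f_j(x,r)$. By Proposition~\ref{prop:ode}, each $w_j$ exists, is unique, and depends continuously on the initial state. Moreover,
\begin{equation}\label{eq:tail}
\|\dot w_j\|\le C2^{-j}(1+\|x\|+|r|).
\end{equation}
Dominated convergence in $j$ shows that $w$ is a $C^1$ curve in $\ell^2(H)$ during this stage and depends continuously on the initial state. Thus \eqref{eq:reduced} is well posed on all of $E$. The same reasoning applies backward in time.

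If $h(0)=(x,0,0)$, then $h(1)=(x,\nu(x),0)$, and homogeneity of $A$ gives $w_j(2)=2^{-j}y_j(1;x)$. By \eqref{eq:series},
\begin{equation*}
\cO(x)=R_0h(2),\qquad R_0(x,r,w)=\frac2{\rho_0}\sum_{j\ge0}2^{-j}\,\Pi w_j,\qquad\|R_0\|\le C.
\end{equation*}

\emph{Step 3: passing to the composition structure.} Write $V_k(h)=R_k\sigma(S_kh)$ with $\|S_k\|\le1$ and $\|R_k\|\le C$. Choose a linear isometry $\iota:E\to\Z$, and define
\begin{equation*}
Q:\Z^3\to E,\qquad Q(z_0,z_1,z_2)=\iota^*z_0+R_1z_1+R_2z_2.
\end{equation*}
For $t\in(k-1,k]$, let
\begin{equation}\label{eq:lifted}
\dot z_k=\sigma(S_kQz),\qquad\dot z_i=\sigma(0)=0\quad(i\ne k).
\end{equation}
This flow has the composition structure, with $\|\cW_t\|\le C$ and $\|b_t\|\le1$.

If $z$ solves \eqref{eq:lifted}, then $h=Qz$ solves \eqref{eq:reduced}, and $z$ is obtained from $z(0)$ by integrating $\sigma(S_kh)$. Conversely, let $h$ solve \eqref{eq:reduced} with $h(0)=Qz(0)$, and define $z$ by these integrals. Then $Qz=h$, so $z$ solves \eqref{eq:lifted}. Existence, uniqueness, and continuous dependence therefore pass from \eqref{eq:reduced} to \eqref{eq:lifted}, for every initial state and in both time directions. In particular, $\flow$ is a homeomorphism.

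With $\cP x=(\iota(x,0,0),0,0)$ and $\cR=R_0Q$, we obtain $\cO=\cR\circ\flow\circ\cP$. The unitary map \eqref{eq:split} reduces the three channels to one.
\end{proof}

Dugundji's theorem \cite{dugundji} extends a continuous $\Y$-valued map from a closed subset of $\X$ to all of $\X$, with values in the convex hull of its range. This gives a version for bounded sets.

\begin{corollary}
A map from a closed bounded set $\cC\subset\X$ to $\Y$ is the restriction of a neural flow operator with composition structure if and only if it is bounded and continuous.
\end{corollary}

The two variables of $\Z$ have different roles. The variable $\omega$ lets a layer compute norms, and the variable $\xi$ supplies the gain. Neither can be dropped, even if approximation is all that is required.

\begin{proposition}\label{prop:standard}
Let $\dim\X=\infty$, and replace $\Z$ by $L^2(\Omega)$ or by $H^s(\Omega)$. There is a continuous $G:\X\to[0,1]$ whose uniform distance on the unit ball from every neural flow operator, of either structure and any finite width, is at least $1/2$.
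\end{proposition}
\begin{proof}
Let $(e_k)$ be orthonormal in $\X$. On $L^2(\Omega)^D$ the vector fields in \eqref{eq:flows} are Lipschitz, and so is every neural flow operator. Take $G(x)=\sum_{k\ge2}\max\{1-k\|x-e_k\|,0\}$. It equals $1$ at $e_k$ and $0$ at $(1-1/k)e_k$, which proves this case.

On $H^s(\Omega)^D$ the activation is weakly sequentially continuous, because the embedding in $L^2(\Omega)^D$ is compact. Hence so are both vector fields. The solutions $z_k$ with $z_k(0)=\cP e_k$ are uniformly bounded and uniformly Lipschitz in time. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C([0,T];L^2)$, and weakly in $H^s$ at each time, to a Lipschitz curve $z$ in $H^s(\Omega)^D$. Passing to the weak limit in the integral equation shows that $z$ is the solution with $z(0)=0$. Thus a scalar neural flow operator $\cN$ satisfies $\cN(e_k)\to\cN(0)$ along a subsequence. Take $G(x)=\min\{\|x\|,1\}$.
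\end{proof}

\begin{remark}
The hypothesis on $\X$ in Theorem~\ref{thm:main} is also necessary. If a Banach space $\X$ is not isomorphic to a separable Hilbert space, then no $\cP\in\mathcal L(\X,\Z^D)$ is bounded below. There are unit vectors $x_k$ with $\cP x_k\to0$, so the norm of $\X$ cannot be approximated on the unit ball with error less than $1/2$.
\end{remark}

\section{Application I: Continuous depth is strictly more expressive than finite depth}\label{sec:gap}
In \cite{cht}, approximation by flows passes to finite-depth models through time discretization. We show that this passage is impossible on the unit ball, although it remains valid for our flows on every compact set.

\begin{theorem}\label{thm:gap}
Let $\dim\X=\infty$. There is a neural flow operator $G:\X\to[-1,1]$ with composition structure such that
\begin{equation*}
\sup_{\|x\|\le1}|G(x)-\cN(x)|\ge1
\end{equation*}
for every plain or residual neural operator $\cN$ of the form \eqref{eq:nets}, whatever its depth, width, and parameter norms.
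\end{theorem}

The obstruction is independent of the form of the layers.

\begin{lemma}\label{lem:diagonal}
Let $\dim\X=\infty$, let $\Theta$ be a nonempty Polish space, and let $\cN:\Theta\times\X\to\R$ be continuous. There is a continuous $G:\X\to[-1,1]$ with $\sup_{\|x\|\le1}|G(x)-\cN(\theta,x)|\ge1$ for every $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Choose an orthonormal family $(e_{i,j})_{i,j\ge1}$. For $m$ in the Baire space $\N^\N$, put
\begin{equation*}
x(m)=\sum_{i\ge1}2^{-i}e_{i,m_i}.
\end{equation*}
If $i$ is the first index with $m_i\ne m_i'$, then $2^{-i}\le\|x(m)-x(m')\|\le2^{1-i}$. Hence $m\mapsto x(m)$ is a homeomorphism onto a closed subset of the unit ball.

Every nonempty Polish space is a continuous image of $\N^\N$ \cite[Theorem 7.9]{kechris}. Take a continuous surjection $m\mapsto(\theta(m),k(m))$ onto $\Theta\times\{1,2,\dots\}$, and let $\varphi(m)=\cN(\theta(m),x(m))$. The closed sets $\{\varphi\ge1/k\}$ and $\{\varphi\le-1/k\}$ are disjoint. Some clopen set $U$ contains the first and misses the second. Indeed, cover $\N^\N$ by countably many cylinders that each miss one of the two sets, make this cover disjoint, and take the union of the pieces that meet the first set.

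Define $G(x(m))=-1$ for $m\in U$ and $G(x(m))=1$ otherwise. Extend $G$ to $\X$ by Tietze's theorem. Then
\begin{equation*}
|G(x(m))-\cN(\theta(m),x(m))|\ge1-1/k(m)\qquad\text{for all }m.
\end{equation*}
Every pair $(\theta,k)$ occurs, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix the type, the depth, the width, and an integer bound for the norms of the linear maps. A closed ball of operators between separable Hilbert spaces is Polish in the strong operator topology, and evaluation $(W,z)\mapsto Wz$ is jointly continuous on it. Since $\sigma$ is continuous, the output of \eqref{eq:nets} is jointly continuous in the parameters and the input. The disjoint union of these countably many parameter spaces is Polish. Lemma~\ref{lem:diagonal} supplies $G$, and Theorem~\ref{thm:main} shows that $G$ is a neural flow operator.
\end{proof}

The same argument works for finite-depth models over any fixed separable Hilbert latent space with a continuous activation. It does not apply to our flows, because their well-posedness is not implied by bounds on the parameters. In Lemma~\ref{lem:force} it comes from the fact that the sets $U_i$ cover $\X$.

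On compact sets, discretization still converges. The resulting residual networks have one channel and two shared sets of weights, independent of the compact set and of the accuracy.

\begin{proposition}
Let $\cO_L$ be obtained from the flow constructed in Theorem~\ref{thm:main} by $2L$ explicit Euler steps of size $1/L$, with $L$ steps in each stage. Then $\cO_L\to\cO$ uniformly on every compact subset of $\X$.
\end{proposition}
\begin{proof}
It suffices to show that $x_L\to x$ implies $\cO_L(x_L)\to\cO(x)$. The map $Q$ sends the Euler scheme for \eqref{eq:lifted} to that for \eqref{eq:reduced}, whose first stage is exact. In the second stage, the piecewise linear interpolant of the $j$th component satisfies \eqref{eq:tail}. Its defect in the equation with parameters $(x,\nu(x))$ tends to zero uniformly, because $f_j$ is continuous and $A$ is H\"older in $y$ and Lipschitz in $c$. By \eqref{eq:stab}, each component converges to the exact one. The bound \eqref{eq:tail} gives convergence in $\ell^2(H)$.
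\end{proof}

\section{Application II: Exact representation of uniformly continuous operators with finite depth}\label{sec:four}
Many solution operators of evolution equations are uniformly continuous on bounded sets without being compact. For such targets, continuous depth is not needed.

\begin{theorem}\label{thm:four}
Let $\cC$ be any subset of the closed unit ball $B$ of $\X$, and let $\cO:\cC\to\Y$ be bounded and uniformly continuous. Then $\cO$ coincides on $\cC$ with a plain neural operator on $\Z$ that has one channel and four hidden layers, and satisfies
\begin{equation*}
\|\cP\|\le1,\qquad\|\cW^\ell\|\le2,\qquad\|b^\ell\|\le1,\qquad\|\cR\|\le C\sup_{\cC}\|\cO\|.
\end{equation*}
\end{theorem}

Other bounded sets are covered by scaling. In this section $x_1,x_2,\dots$ denote the coordinates of $x$ in an orthonormal basis, padded with zeros if $\dim\X<\infty$. We put $x_0=1$ and $r_k(x)=(\sum_{i>k}x_i^2)^{1/2}$.

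Call a map from $B$ to a Hilbert space \emph{weak-to-norm continuous} if it is continuous from the weak topology to the norm topology. Call $F$ \emph{tame} if there are $L_0<\infty$ and weak-to-norm continuous maps $G_k$ such that
\begin{equation}\label{eq:tame}
\|F(x)-G_k(x)\|\le L_0\,r_k(x)\qquad(x\in B,\ k\ge0).
\end{equation}
Since $B$ is weakly compact, tame maps are bounded. They are stable under sums and under composition on the left with Lipschitz maps. A Lipschitz map is tame, as one sees by truncating its argument.

The proof needs two lemmas and the estimate
\begin{equation}\label{eq:clip}
\|K(y,c)-y\|\le\frac{\|y\|^2}{2c}\qquad(c>0).
\end{equation}
This follows from $|\kappa(t,c)-t|\le t^2/(4c)$ and $\|(Jy)^2\|_{L^2}=\sqrt3\,\|y\|^2$.

\begin{lemma}\label{lem:bilinear}
On each bounded subset of $\ell^2(\R\oplus\Y)$, the map $(c_k,v_k)_k\mapsto\sum_kc_kv_k$ is a uniform limit of globally Lipschitz layers.
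\end{lemma}
\begin{proof}
Let $J:\Y\to L^2(I)$ be the Gaussian isometry, and take standard Gaussian variables $\gamma_k'$ independent of each other and of its range. Set
\begin{equation*}
u_1=\sum_kc_k\gamma_k',\qquad u_2=\sum_k\gamma_k'\,Jv_k.
\end{equation*}
Both depend linearly and contractively on $(c_k,v_k)_k$ as elements of $L^2(I)$. Independence gives $J^*(u_1u_2)=\sum_kc_kv_k$. Gaussian hypercontractivity in degree at most two gives $\|u_i\|_{L^8}\le7\|u_i\|_{L^2}$ \cite[Chapter 5]{janson}.

Given $\eta>0$, let $\chi$ interpolate $t^2$ linearly on a fine symmetric grid in a long interval, continued affinely outside it, so that $|\chi(t)-t^2|\le\eta(1+t^4)$ on $\R$. Its slopes at $\pm\infty$ are opposite. Hence $\chi$ is a constant plus a finite combination of functions $|t-t_i|$. By Lemma~\ref{lem:calculus},
\begin{equation*}
\tfrac14J^*\bigl(\chi(u_1+u_2)-\chi(u_1-u_2)\bigr)
\end{equation*}
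is a layer. It is Lipschitz because $\chi$ is Lipschitz on $L^2(I)$. By the $L^8$ bounds, it differs from $J^*(u_1u_2)$ by $O(\eta)$ on bounded sets.
\end{proof}

\begin{lemma}\label{lem:three}
Every tame map $F:B\to\Y$ is a uniform limit of tame maps that are compositions of three layers.
\end{lemma}
\begin{proof}
The errors in \eqref{eq:tame} need not tend to zero uniformly on $B$. We therefore average the $G_k$ with weights that depend on $x$. Let $M$ bound all the $G_k$, fix $\mu>0$, and define
\begin{equation*}
F_0=G_0,\qquad F_k=F_{k-1}+(1-e^{-\mu x_k^2})(G_k-F_{k-1}).
\end{equation*}
These maps are weak-to-norm continuous and bounded by $M$. They converge pointwise to the convex combination
\begin{equation*}
F_\infty=e^{-\mu r_0^2}G_0+\sum_{k\ge1}\bigl(e^{-\mu r_k^2}-e^{-\mu r_{k-1}^2}\bigr)G_k.
\end{equation*}
For $\delta>0$, the indices with $r_k>\delta$ have total weight at most $e^{-\mu\delta^2}$. Hence $\|F-F_\infty\|\le L_0(\delta+e^{-\mu\delta^2})$ on $B$. It thus suffices to approximate $F_\infty$ for fixed $\mu$.

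Put $v_0=G_0$ and $v_k=x_k^{-1}(1-e^{-\mu x_k^2})(G_k-F_{k-1})$ for $k\ge1$, with value $0$ when $x_k=0$. Then
\begin{equation}\label{eq:expansion}
F_\infty(x)=\sum_{k\ge0}x_kv_k(x).
\end{equation}
The maps $U_k(x)=(x_k,v_k(x))\in\R\oplus\Y$ are weak-to-norm continuous, and $\|U_k(x)\|\le L_1|x_k|$ with $L_1$ independent of $k$ and $x$.

Fix $\eta>0$. Each $U_k$ can be approximated on $B$, within $\eta2^{-k}$, by a finite sum $s_k$ of terms $|\langle w,x\rangle+b|\,y$ with $y\in\R\oplus\Y$. To see this, note that $U_k$ has compact range, which reduces the claim to scalar functions. By the Stone--Weierstrass theorem, the functions $e^{\langle w,x\rangle}$ span a dense subspace of the weakly continuous functions on $B$. On a bounded interval, $e^t$ is a uniform limit of combinations of functions $|t+b|$.

The first layer outputs $(|x_k|)_{k\ge0}$ and all the scalars $|\langle w,x\rangle+b|$ that occur in the $s_k$. We multiply the latter by positive factors that make their costs summable. Every $s_k$ is then a bounded linear function of this output. By Proposition~\ref{prop:amp}, a second layer computes
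\begin{equation*}
\widetilde U(x)=(\widetilde U_k(x))_{k\ge0},\qquad\widetilde U_k(x)=K\bigl(s_k(x),|x_k|/\eta\bigr).
\end{equation*}
Each $\widetilde U_k$ is weak-to-norm continuous and has norm at most $|x_k|/\eta$. Truncating the sequence shows that $\widetilde U$ is tame. By \eqref{eq:clip},
\begin{equation*}
\|\widetilde U_k(x)-U_k(x)\|\le\eta2^{-k}+\tfrac12\eta L_1^2|x_k|.
\end{equation*}
Thus $\widetilde U\to(U_k)_k$ in $\ell^2(\R\oplus\Y)$, uniformly on $B$, as $\eta\to0$. In view of \eqref{eq:expansion}, a third layer from Lemma~\ref{lem:bilinear} gives the required approximation. The result is tame because that layer is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $M=\sup_\cC\|\cO\|$, which we may assume to be positive. Let $\mathcal T$ be the class of uniform limits on $\cC$ of tame maps $B\to\Y$.

We first check that $\cO\in\mathcal T$. Given $\varepsilon>0$, choose $\Delta>0$ so that $\|\cO(x)-\cO(x')\|\le\varepsilon$ whenever $\|x-x'\|\le\Delta$. Put $\delta=\min\{\Delta,\varepsilon\Delta/(2M)\}$. On a maximal $\delta$-separated subset of $\cC$, the map $\cO$ is $(\varepsilon/\delta)$-Lipschitz. By Kirszbraun's theorem, this restriction extends to $\X$ with the same Lipschitz constant. The extension is tame and lies within $2\varepsilon$ of $\cO$ on $\cC$.

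Set $M_j=4^{-j}M$ and $E_0=\cO$. Suppose that $E_j\in\mathcal T$ and $\|E_j\|\le M_j$ on $\cC$. Lemma~\ref{lem:three} gives a tame three-layer map $N_j$ within $M_j/8$ of $E_j$. Define
\begin{equation*}
E_{j+1}=E_j-K(N_j,6M_j).
\end{equation*}
Then $E_{j+1}\in\mathcal T$, and \eqref{eq:clip} yields
\begin{equation*}
\|E_{j+1}\|\le\frac{M_j}8+\frac{(9M_j/8)^2}{12M_j}\le M_{j+1}\qquad\text{on }\cC.
\end{equation*}
Consequently, $\cO=\sum_{j\ge0}K(N_j,6M_j)$ on $\cC$.

Write $N_j=V_{j,3}\circ V_{j,2}\circ V_{j,1}$. Put $t_{j,0}=1$, and choose $t_{j,1},t_{j,2},t_{j,3}>0$ in turn so that $h\mapsto t_{j,\ell}V_{j,\ell}(h/t_{j,\ell-1})$ has cost at most $2^{-j}$. By Lemma~\ref{lem:calculus}(a), three layers of cost at most $2$ compute $x\mapsto(t_{j,3}N_j(x))_j\in\ell^2(\Y)$. The fourth layer is
\begin{equation*}
(h_j)_j\longmapsto\sum_{j\ge0}K(h_j/t_{j,3},6M_j).
\end{equation*}
By \eqref{eq:cost}, its cost is at most $CM$. Normalizing the inner affine map of each layer to have norm at most $1$ gives the stated bounds.
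\end{proof}

\begin{corollary}
The operator in Theorem~\ref{thm:four} also coincides on $\cC$ with a one-channel residual neural operator with four hidden layers, and with a one-channel neural flow operator with separation structure.
\end{corollary}
\begin{proof}
Start from $(z_0,\dots,z_4)=(\cP x,0,0,0,0)\in\Z^5$. For the residual model, step $\ell$ adds $\sigma(\cW^\ell z_{\ell-1}+b^\ell)$ to channel $\ell$.

For the separation structure, we use the known realization of a Leaky ReLU as a flow map; see \cite{duancai,cht}. The equation $\dot z=\sigma_a(z)-z$ has the solution $z(t)=\sigma_{e^{(a-1)t}}(z(0))$. This solution depends continuously on $z(0)$, and it is unique because the equation is Lipschitz in $L^2(I\times\Omega)$. Apply Theorem~\ref{thm:four} with the slope $e^{a-1}\ne1$. For $\ell=1,\dots,4$, first run $\dot z_\ell=\cW^\ell z_{\ell-1}+b^\ell$ for unit time with the other channels fixed, and then run $\dot z=\sigma_a(z)-z$ for unit time. After these two steps, channel $\ell$ contains the $\ell$th hidden state and the later channels are still zero. In both models we read out channel $4$ and apply \eqref{eq:split}.
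\end{proof}

\section{Conclusions}\label{sec:conclusions}
With the latent space $L^2(0,1;H^s(\Omega))$, well-posed neural flow operators with composition structure are exactly the continuous maps of at most linear growth. The representation holds on the whole input space, with one channel and a fixed time horizon. Some of these maps cannot be approximated on the unit ball at any finite depth, whereas four hidden layers represent every uniformly continuous operator on that ball.

These results concern expressive power. The weights are general bounded operators with infinitely many degrees of freedom, and they use arbitrarily high frequencies. We obtain no bound on a finite parameter count, so there is no conflict with lower bounds such as those of \cite{ls}. Several questions remain open. We do not know whether Theorem~\ref{thm:main} holds for the separation structure, for which we proved only the uniformly continuous case on bounded sets. We also do not know whether four layers are necessary in Theorem~\ref{thm:four}, or how much of the theory survives for convolutional weights or smooth activations.

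\begin{thebibliography}{99}
\bibitem{benth} F.~E. Benth, N. Detering, and L. Galimberti, \emph{Neural networks in Fr\'echet spaces}, Ann. Math. Artif. Intell., 91 (2023).
\bibitem{cht} S. Chen, J. He, and X.-C. Tai, \emph{Neural flow operators can approximate any operator: Abstract frameworks and universal approximations}, arXiv:2605.22557, 2026.
\bibitem{chenchen} T. Chen and H. Chen, \emph{Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems}, IEEE Trans. Neural Netw., 6 (1995), pp.~911--917.
\bibitem{cheng} J. Cheng, Q. Li, T. Lin, and Z. Shen, \emph{Deep learning and the rate of approximation by flows}, arXiv:2603.15363, 2026.
\bibitem{christensen} J.~P.~R. Christensen, \emph{Topology and Borel Structure}, North-Holland, 1974.
\bibitem{cst} C. Cuchiero, P. Schmocker, and J. Teichmann, \emph{Global universal approximation of functional input maps on weighted spaces}, arXiv:2306.03303, 2023.
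\bibitem{cybenko} G. Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems, 2 (1989), pp.~303--314.
\bibitem{defeo} F. de Feo, \emph{Universal approximation of nonlinear operators and their derivatives}, arXiv:2605.15285, 2026.
\bibitem{duancai} Y. Duan and Y. Cai, \emph{A minimal control family of dynamical systems for universal approximation}, IEEE Trans. Automat. Control, 70 (2025), pp.~7233--7244.
\bibitem{dugundji} J. Dugundji, \emph{An extension of Tietze's theorem}, Pacific J. Math., 1 (1951), pp.~353--367.
\bibitem{e2017} W. E, \emph{A proposal on machine learning via dynamical systems}, Commun. Math. Stat., 5 (2017), pp.~1--11.
\bibitem{emw} W. E, C. Ma, and L. Wu, \emph{The Barron space and the flow-induced function spaces for neural network models}, Constr. Approx., 55 (2022), pp.~369--406.
\bibitem{mgno} J. He, X. Liu, and J. Xu, \emph{MgNO: Efficient parameterization of linear operators via multigrid}, in International Conference on Learning Representations, 2024.
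\bibitem{hsz} L. Herrmann, C. Schwab, and J. Zech, \emph{Neural and spectral operator surrogates: Unified construction and expression rate bounds}, arXiv:2207.04950, 2022.
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{kahane} J.-P. Kahane, \emph{Sur le th\'eor\`eme de superposition de Kolmogorov}, J. Approx. Theory, 13 (1975), pp.~229--234.
\bibitem{kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{kolmogorov} A.~N. Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR, 114 (1957), pp.~953--956.
\bibitem{klm} N. Kovachki, S. Lanthaler, and S. Mishra, \emph{On universal approximation and error bounds for Fourier neural operators}, J. Mach. Learn. Res., 22 (2021), pp.~1--76.
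\bibitem{kovachki} N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, and A. Anandkumar, \emph{Neural operator: Learning maps between function spaces with applications to PDEs}, J. Mach. Learn. Res., 24 (2023), pp.~1--97.
\bibitem{lls} S. Lanthaler, Z. Li, and A.~M. Stuart, \emph{Nonlocality and nonlinearity implies universality in operator learning}, arXiv:2304.13221, 2023.
\bibitem{ls} S. Lanthaler and A.~M. Stuart, \emph{The parametric complexity of operator learning}, arXiv:2306.15924, 2023.
\bibitem{leshno} M. Leshno, V.~Y. Lin, A. Pinkus, and S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks, 6 (1993), pp.~861--867.
\bibitem{lilinshen} Q. Li, T. Lin, and Z. Shen, \emph{Deep learning via dynamical systems: An approximation perspective}, J. Eur. Math. Soc., 25 (2023), pp.~1671--1709.
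\bibitem{deeponet} L. Lu, P. Jin, G. Pang, Z. Zhang, and G.~E. Karniadakis, \emph{Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators}, Nat. Mach. Intell., 3 (2021), pp.~218--229.
\bibitem{marcus} M. Marcus and V.~J. Mizel, \emph{Every superposition operator mapping one Sobolev space into another is continuous}, J. Funct. Anal., 33 (1979), pp.~217--229.
\bibitem{ruiz} D. Ruiz-Balet and E. Zuazua, \emph{Neural ODE control for classification, approximation, and transport}, SIAM Rev., 65 (2023), pp.~735--773.
\bibitem{swz} C. Schwab, J. Westermann, and J. Zech, \emph{Operator surrogates}, arXiv:2610.18210, 2026.
\bibitem{sternfeld} Y. Sternfeld, \emph{Dimension, superposition of functions and separation of points, in compact metric spaces}, Israel J. Math., 50 (1985), pp.~13--53.
\bibitem{separation} \emph{Universal approximation by neural flows with separation structure}, arXiv:2612.39034, 2026.
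\bibitem{zak} M. Zak, \emph{Terminal attractors in neural networks}, Neural Networks, 2 (1989), pp.~259--274.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:cell}}\label{app:cell}
\begin{proof}
Fix a smooth $1$-periodic function $\varphi:\R\to[-1,1]$ that equals $1$ on $[0,\frac14]$ and $-1$ on $[\frac12,\frac34]$. For small $\delta>0$, put
\begin{equation*}
p(\xi)=\delta^s,\qquad q(\xi)=\delta^s\varphi(\xi_1/\delta).
\end{equation*}
Then $\|p\|_{H^s}=\delta^s|\Omega|^{1/2}\le\eta$ once $\delta$ is small. For $s=1$, the bound $\|q\|_{H^s}\le C$ is immediate. For $s<1$, it follows from
\begin{equation*}
[q]_{s,\Omega}^2\le C\delta^{2s}\int_{\R^d}\frac{\min\{1,|\zeta|^2/\delta^2\}}{|\zeta|^{d+2s}}\,d\zeta\le C.
\end{equation*}

Consider the cubes $Q=\delta(m+(0,1)^d)$, $m\in\mathbb Z^d$, that are contained in $\Omega$. For small $\delta$, their number $N$ is at least $\frac12|\Omega|\delta^{-d}$. Let $Q^+$ and $Q^-$ be the parts of $Q$ where $\xi_1/\delta-m_1$ lies in $(0,\frac14)$ and in $(\frac12,\frac34)$, respectively. Write $u_U$ for the mean of $u$ over $U$, and define
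\begin{equation*}
\lambda(u)=\frac1{2\delta^sN}\sum_Q(u_{Q^+}-u_{Q^-}).
\end{equation*}
On $Q^\pm$ we have $|yp+cq|=\delta^s|y\pm c|$. Hence $\lambda(|yp+cq|)=\kappa(y,c)$.

The Poincar\'e inequality on a cube gives $\|u-u_Q\|_{L^2(Q)}\le C\delta^s[u]_{s,Q}$. For $s<1$, this follows directly from Jensen's inequality and $|\xi-\zeta|\le\sqrt d\,\delta$ on $Q\times Q$. Therefore
\begin{equation*}
|u_{Q^+}-u_{Q^-}|\le C\delta^{s-d/2}[u]_{s,Q}.
\end{equation*}
The cubes are disjoint, so $\sum_Q[u]_{s,Q}^2\le[u]_{s,\Omega}^2$. By the Cauchy--Schwarz inequality,
\begin{equation*}
|\lambda(u)|\le C\delta^{-d/2}N^{-1/2}[u]_{s,\Omega}\le C\|u\|_{H^s}.\qedhere
\end{equation*}
\end{proof}

\end{document}
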